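\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\qprob}{\mathbb Q}
\newcommand{\expec}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\fD}{\mathfrak D}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\define}[1]{\textbf{#1}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Endogenous completeness for Epstein--Zin utility]{Endogenous completeness for Epstein--Zin stochastic differential utility}
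\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite-horizon exchange economy with finitely many Epstein--Zin agents. They share beliefs and have arbitrary positive discount rates, risk aversions and elasticities of intertemporal substitution. The aggregate endowment and the dividends are functions, subject to smoothness and growth conditions, of a uniformly elliptic multidimensional diffusion with bounded Lipschitz coefficients. Suppose that the Jacobian of the terminal dividends, in units of the num\'eraire, has rank equal to the dimension of the diffusion almost everywhere. We prove that the securities are then dynamically complete at the prices of every Arrow--Debreu equilibrium, and that a Radner equilibrium exists. This criterion was known for time-additive utility. The proof couples the agents' stochastic differential duals through market clearing. The resulting degenerate nonlinear system has a global solution, which is analytic in time and in the stochastic Pareto weights.
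\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The recursive utility of \cite{EZ} and its continuous-time version, the stochastic differential utility of \cite{DE}, allow risk aversion and the elasticity of intertemporal substitution (EIS) to be chosen separately. They have become standard in asset pricing. Many models contain several such agents who trade with each other; see \cite{GP}, \cite{Bor} and, in discrete time, \cite{CCL}. These models are solved as complete-market economies. In continuous time this is justified when a few long-lived securities span all risks, cf.\ \cite{DH}. However, security prices are outputs of the model, so spanning has to be deduced from preferences, endowments and dividends. This is the problem of \emph{endogenous completeness}.

For time-additive utility the problem was solved by \cite{AR}, \cite{HMT}, \cite{RH} and \cite{Kra}, the last building on \cite{KP}. With additive utility the Pareto weights are constant, so the state price density is a known function of the exogenous state. Security prices then solve linear parabolic equations and are analytic in time. Analyticity carries the nondegeneracy of the dividends at the horizon back to almost all earlier dates. \cite{ESX} prove nondegeneracy of the volatility in a nonlinear equilibrium system, for one stock and exponential utility of terminal wealth, by backward uniqueness.

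For recursive utility, efficient allocations and Arrow--Debreu equilibria were studied by \cite{DGS} and \cite{DUW}. The Pareto weights are now stochastic. Their drift depends on continuation utilities, which in turn depend on future weights. This creates three obstacles to the argument above. First, the state price density is known only through a coupled forward-backward system with non-Lipschitz coefficients. Second, the associated partial differential equations are nonlinear and have no diffusion in the weights, so parabolic theory gives neither smoothness nor analyticity in time. Third, the exogenous state and the weights need not have a joint density. Even if the volatility matrix were singular only on a Lebesgue null set, the economy could stay in that set. We know of no theorem on endogenous completeness for heterogeneous recursive preferences in a multidimensional diffusion economy.

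This paper proves such a theorem for Epstein--Zin utility. The horizon is finite, beliefs are common, and the state is a $d$-dimensional uniformly elliptic diffusion with bounded Lipschitz coefficients. The aggregate endowment and the dividends satisfy the smoothness and growth conditions of Assumption~\ref{ass:coeff}. Suppose that the Jacobian of the terminal dividends, in units of the num\'eraire, has rank $d$ almost everywhere. Theorem~\ref{thm:main} states that an Arrow--Debreu equilibrium exists, and that every such equilibrium is implemented by trading in the given securities, which form a complete market. The rank condition is the one used by \cite{Kra} for additive utility. The number of agents, their preference parameters and the length of the horizon are unrestricted, and the data need not be analytic in the state variable.

Our starting point is the \emph{stochastic differential dual}, introduced by \cite{MX} to verify optimality for one investor in a given market. It has since been used for stability by \cite{MM} and developed for forward preferences by \cite{BMZ}. We take the duals of all agents as the unknowns of the equilibrium problem, and market clearing determines the state price from them. Comparing each dual with the value of the aggregate endowment bounds all consumption-wealth ratios, uniformly in the distribution of wealth. The linearized demand of each agent is built from an orthogonal projection, and this gives a Lipschitz estimate in the weights for all parameter values. These two estimates yield a global solution that is analytic in the weights, and a Cauchy--Kovalevskaya argument gives analyticity in time. The third obstacle is removed by showing that, almost everywhere on the set where the volatility degenerates, it does so to infinite order along a deterministic curve that reaches the horizon.

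Our coefficients are time-homogeneous and more regular in the state than those of \cite{Kra}. As in that paper, they are bounded, so the Heston and Kim--Omberg models treated by \cite{MX} for a single investor are not covered. We do not address uniqueness of equilibrium. For other recent work on equilibrium with Epstein--Zin utility, see \cite{PPR} on hidden Markov fundamentals and \cite{AT} on idiosyncratic income risk.

Section~\ref{sec:model} describes the economy and the dual of a single agent. Section~\ref{sec:main} presents the equilibrium system, the main results and two examples. The proofs are collected in the appendix.

\section{Economy and dual processes}\label{sec:model}

\subsection{General setting}
Let $(\mathcal F_t)_{0\le t\le T}$ be the augmented filtration of a $d$-dimensional Brownian motion $W$ under $\prob$, and write $\expec_t=\expec[\,\cdot\,|\mathcal F_t]$. All processes are progressively measurable. The state variable follows
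\[
 dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\Real^d,
\]
and $\cL$ denotes its generator. There is one good. For a stream $c$, the value $c_t$ is a rate when $t<T$, and $c_T$ is a lump sum. Let $\kappa$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Streams are identified $\kappa\otimes\prob$-a.e., and
\[
 \pair{D}{c}:=\expec\Big[\int_{[0,T]}D_tc_t\,d\kappa_t\Big].
\]

There are $N$ agents. Agent $i$ has an endowment stream $I^i\ge0$, not identically zero. The aggregate endowment $I=\sum_iI^i$ satisfies
\[
 I_t=e^{g(X_t)}\quad\text{for }t<T,\qquad I_T=e^{G(X_T)}.
\]
There are $n+1$ securities. Security $j$ pays dividends at rate $f^j(X_t)$ and the lump sum $F^j(X_T)$. Security $0$ is the num\'eraire, with $f^0=0$ and $F^0>0$. It is a zero-coupon bond when $F^0=1$. Dividends on initial holdings are counted in the endowments, so trading strategies below are net trades.

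\begin{ass}\label{ass:coeff}
$\,$
\begin{enumerate}
\item[(i)] $b$ and $\sigma$ are bounded and Lipschitz, and $\sigma^{-1}$ exists and is bounded.
\item[(ii)] $g\in C^3$ has bounded derivatives of orders one to three. Moreover $G\in C^1$, and $G-g$ and $\nabla G$ are bounded.
\item[(iii)] Each $f^j$ is locally Lipschitz, each $F^j$ is $C^1$, and $|f^j|+|F^j|+|\nabla F^j|\le Ce^{C|x|}$ for some $C$.
\end{enumerate}
\end{ass}

\subsection{Epstein--Zin preference}
Consider one agent with discount rate $\delta>0$, relative risk aversion $\gamma>0$ and EIS $\psi>0$. Set
\[
 \alpha:=1-\tfrac1\psi,\qquad a:=\tfrac1\gamma,\qquad\beta:=1-a,\qquad
 \varphi_\lambda(x):=\frac{e^{\lambda x}-1}{\lambda},\qquad\varphi_0(x):=x.
\]
We work with logarithms of certainty equivalents, so that $\gamma=1$ and $\psi=1$ need no separate treatment.

\begin{defn}\label{def:plan}
A \define{plan} is a pair $(c,u)$, where $c$ is a strictly positive stream and $u$ is an It\^o process such that $\varphi_{1-\gamma}(u)$ is of class (D) and, for some $\zeta$,
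\begin{equation}\label{eq:u}
 du_t=-\Big[\delta\varphi_\alpha(\log c_t-u_t)+\tfrac{1-\gamma}2|\zeta_t|^2\Big]dt+\zeta_t\,dW_t,\qquad u_T=\log c_T.
\end{equation}
Plans are ranked by $u_0$.
\end{defn}

For $\gamma,\psi\ne1$, the process $e^{(1-\gamma)u}/(1-\gamma)$ solves the Epstein--Zin equation of \cite{MX}, who also work in class (D). We do not need to know whether $c$ determines $u$, because optimality will be proved against all pairs $(c,u)$.

To describe the dual, define
\begin{equation}\label{eq:H}
 H(y):=\min_{x\in\Real}\big\{e^{x+y}-\delta\varphi_\alpha(x)\big\}=\delta+\delta\varphi_{1-\psi}(y-\log\delta).
\end{equation}
The minimum is attained at $x=\psi(\log\delta-y)$, and the choice $x=0$ gives $H(y)\le e^y$. Also set
\begin{equation}\label{eq:kB}
 k(y):=H'(y)=\delta^\psi e^{(1-\psi)y},\qquad B:=\beta H-k,\qquad\text{so that}\quad B'=(\psi-a)k.
\end{equation}

\begin{defn}
A \define{dual process} for a strictly positive process $D$ is an It\^o process $q$ such that, with $y:=\log D-q$ and for some $z$,
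\begin{equation}\label{eq:q}
 dq_t=-\Big[H(y_t)+\tfrac\beta2|z_t|^2\Big]dt+z_t\,dW_t,\qquad q_T=\log D_T.
\end{equation}
It is \emph{regular} if $y$ is bounded and $\sup_t|q_t|$ has all exponential moments.
\end{defn}

For $\gamma,\psi\neq1$, the process $\frac\gamma{1-\gamma}e^{\beta q}$ associated to a regular $q$ is the stochastic differential dual of \cite{MX}. Given a regular dual process and $\ell\in\Real$, define
\begin{equation}\label{eq:demand}
\begin{gathered}
 L_t:=\ell+\int_0^tB(y_s)\,ds,\qquad u^\ell:=L-aq,\qquad w:=e^{u^\ell+q},\\
 c^\ell_t:=\delta^\psi e^{u^\ell_t-\psi y_t}\quad\text{for }t<T,\qquad c^\ell_T:=e^{u^\ell_T}.
\end{gathered}
\end{equation}
The next lemma says that $e^{q_0}$ is the cost of one unit of certainty equivalent and that \eqref{eq:demand} is the demand at prices $D$. It is a version, for regular duals and all parameter values, of the duality inequality of \cite{MX} and of the first order conditions of \cite{DS} and \cite{SS}.

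\begin{lem}\label{lem:dual}
Let $q$ be a regular dual process for $D$.
\begin{enumerate}
\item[(i)] $(c^\ell,u^\ell)$ is a plan, $w_t=\expec_t[\int_{[t,T]}Dc^\ell\,d\kappa]$, and $Dc^\ell=k(y)w$ on $[0,T)$.
\item[(ii)] Every plan satisfies $e^{u_0+q_0}\le\pair Dc$. Equality holds if and only if $(c,u)=(c^\ell,u^\ell)$ for some $\ell$.
\item[(iii)] Let $\tilde D>0$ satisfy $\pair{\tilde D}{c^\ell}<\infty$. If no plan with $\pair{\tilde D}{c}\le\pair{\tilde D}{c^\ell}$ has $u_0>u_0^\ell$, then $\tilde D$ is a constant multiple of $D$.
\end{enumerate}
\end{lem}

Thus $w$ is deflated total wealth and $k(y)$ is the consumption-wealth ratio. From now on agent $i$ has parameters $(\delta_i,\gamma_i,\psi_i)\in(0,\infty)^3$, and the objects above carry the index $i$.

\subsection{Equilibria}
\begin{defn}
An \define{Arrow--Debreu equilibrium} consists of a process $D>0$ with $\pair DI<\infty$ and plans $(c^i,u^i)$ such that $\sum_ic^i=I$ and, for each $i$, the plan $(c^i,u^i)$ is optimal for agent $i$ under the constraint $\pair Dc\le\pair D{I^i}$.
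\end{defn}

For dynamic trading we follow \cite{Kra}. A \emph{market} is a pair $(p,S)$. Here $p>0$ is the price of the good in units of security $0$, so that $p_TF^0(X_T)=1$. The semimartingale $S=(S^1,\dots,S^n)$ consists of the prices plus accumulated dividends of the other securities, in the same units, so that
\begin{equation}\label{eq:ST}
 S^j_T=\int_0^Tp_tf^j(X_t)\,dt+p_TF^j(X_T).
\end{equation}
The market is \emph{complete} if $S$ is a martingale under some $\qprob\sim\prob$ and every $\qprob$-local martingale is a constant plus a stochastic integral of $S$. A strategy $\theta$ \emph{finances} $c$ for agent $i$ if $\int\theta\,dS$ is a $\qprob$-supermartingale and
\[
 \int_0^T\theta_t\,dS_t\ge\int_{[0,T]}p\,(c-I^i)\,d\kappa .
\]

\begin{defn}
A \define{complete Radner equilibrium} consists of a complete market with $\expec^\qprob[\int pI\,d\kappa]<\infty$, plans $(c^i,u^i)$ and strategies $\theta^i$ such that:
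\begin{enumerate}
\item[(i)] $\theta^i$ finances $c^i$, and $(c^i,u^i)$ is optimal among the plans that agent $i$ can finance;
\item[(ii)] $\sum_ic^i=I$ and $\sum_i\theta^i=0$.
\end{enumerate}
\end{defn}

\section{Main results}\label{sec:main}

\subsection{Candidate equilibria}
For $m\in(0,\infty)^N$ and $z\in\Real^N$, let $\Lambda_m(z)$ be the unique real number satisfying
\[
 \sum_{i=1}^N\exp\big(z_i-m_i\Lambda_m(z)\big)=1 .
\]
In the arguments of $\Lambda_m$, products of vectors are componentwise and scalars are added to each component. Suppose that all agents face the same $D$ and have the demands \eqref{eq:demand}. Then the market for the good clears if and only if $\log D_T=\Lambda_a(L_T-G(X_T))$ and $\log D_t=\Xi(X_t,L_t,q_t)$ for $t<T$, where
\begin{equation}\label{eq:Xi}
 \Xi(x,\ell,q):=\Lambda_\psi\big(\psi\log\delta+(\psi-a)q+\ell-g(x)\big).
\end{equation}
We look for dual processes of the form $q^i(t,X_t,L_t)$. Then \eqref{eq:q} becomes the \define{dual system}
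\begin{equation}\label{eq:PDE}
\begin{gathered}
 \partial_tq^i+\cL q^i+\tfrac{\beta_i}2|\sigma'\nabla_xq^i|^2+\sum_{j=1}^NB_j(y^j)\,\partial_{\ell_j}q^i+H_i(y^i)=0,\\
 y^i:=\Xi(x,\ell,q)-q^i,\qquad q^i(T,x,\ell)=\Lambda_a(\ell-G(x)),\qquad i=1,\dots,N.
\end{gathered}
\end{equation}
A classical solution is continuous on $[0,T]\times\Real^d\times\Real^N$ and has continuous derivatives $\partial_tq$, $\nabla_\ell q$, $\nabla_xq$, $\nabla^2_xq$ for $0<t<T$. We call a function $\Phi(t,x,\ell)$ \emph{analytic in $(t,\ell)$} if, for every compact $K\subset\Real^d$, the map $(t,\ell)\mapsto\Phi(t,\cdot,\ell)$ is real analytic from $(0,T)\times\Real^N$ to $C(K)$.

\begin{thm}\label{thm:PDE}
Let Assumption~\ref{ass:coeff} hold. Then \eqref{eq:PDE} has exactly one classical solution for which $y$ is bounded. Its gradient $\nabla_\ell q$ is bounded, and $q$ and $\nabla_xq$ are analytic in $(t,\ell)$.
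\end{thm}

Write $B(y)$ for the vector $(B_i(y^i))_i$. For $\ell\in\Real^N$, let $L$ solve
\begin{equation}\label{eq:L}
 dL_t=B\big(y(t,X_t,L_t)\big)\,dt,\qquad L_0=\ell,
\end{equation}
and set
\begin{equation}\label{eq:D}
 q_t:=q(t,X_t,L_t),\qquad D_t:=e^{\Xi(X_t,L_t,q_t)}\ \text{ for }t<T,\qquad D_T:=e^{\Lambda_a(L_T-G(X_T))}.
\end{equation}
We call $D$, together with the plans $(c^i,u^i)$ given by \eqref{eq:demand}, the \define{candidate} with initial value $\ell$.

\begin{prop}\label{prop:AD}
Let Assumption~\ref{ass:coeff} hold. Then an Arrow--Debreu equilibrium exists. Up to a constant factor in $D$, every Arrow--Debreu equilibrium is a candidate. In particular, all equilibrium consumption-wealth ratios lie in a compact subset of $(0,\infty)$ that does not depend on how $I$ is divided among the agents.
\end{prop}

\begin{rem}
The processes $e^{\gamma_iL^i}$ are the stochastic Pareto weights of \cite{DGS} and \cite{DUW}. By \eqref{eq:kB}, the function $B_i$ is constant exactly when $\gamma_i\psi_i=1$, which is the time-additive case. Otherwise the first order terms in \eqref{eq:PDE} are of Burgers type. Theorem~\ref{thm:PDE} says that they never produce a shock.
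\end{rem}

\subsection{Endogenous completeness}
\begin{ass}\label{ass:rank}
The Jacobian of $(F^1/F^0,\dots,F^n/F^0)$ has rank $d$ at Lebesgue-almost every $x\in\Real^d$.
\end{ass}

When the $F^j$ are real analytic, it suffices to check the rank at one point. The following is the main result of the paper.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:coeff} and~\ref{ass:rank} hold, and let $(D,(c^i,u^i)_i)$ be any Arrow--Debreu equilibrium. Set
\[
 Z_t:=\expec_t[D_TF^0(X_T)],\qquad\frac{d\qprob}{d\prob}:=\frac{Z_T}{Z_0},\qquad p:=\frac DZ,\qquad S_t:=\expec^\qprob_t[S_T],
\]
with $S_T$ from \eqref{eq:ST}. These quantities are well defined, and the volatility matrix of $S$ has rank $d$, $dt\otimes\prob$-a.e. The market $(p,S)$ and the plans $(c^i,u^i)$, with suitable strategies, form a complete Radner equilibrium. In particular, a complete Radner equilibrium exists.
\end{thm}

The proof uses the following lemma, which replaces the missing density of $(X,L)$. Let
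\[
 \fD:=\partial_t+\sum_{j=1}^NB_j\big(y^j(t,x,\ell)\big)\,\partial_{\ell_j}.
\]
This is the derivative along the path that the weights would follow if the state were frozen at $x$.

\begin{lem}\label{lem:zero}
Let Assumption~\ref{ass:coeff} hold, and let $\Phi$, $\partial_t\Phi$ and $\nabla_\ell\Phi$ be continuous on $(0,T)\times\Real^d\times\Real^N$. Then
\[
 \fD\Phi(t,X_t,L_t)=0\qquad dt\otimes\prob\text{-a.e. on }\{\Phi(t,X_t,L_t)=0\}.
\]
\end{lem}

The lemma needs no derivative in $x$, and $\fD$ takes none. It can therefore be applied repeatedly to a function that is analytic in $(t,\ell)$ and only continuous in $x$. We apply it to the Gram determinant of the gradient of relative prices.

\begin{exa}[Lucas orchard]
Let $b$ and $\sigma$ be constant, with $\sigma$ invertible. There are $d$ trees with $f^j=F^j=e^{x_j}$ and a bond with $F^0=1$. The agents initially own the trees, so $g=G=\log\sum_je^{x_j}$. Both assumptions hold. Hence the $d$ stocks and the bond form a complete market at the prices of every Arrow--Debreu equilibrium, for any finite population of Epstein--Zin agents.
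\end{exa}

\begin{exa}[Stochastic growth and volatility]
Let $d=2$, $g=G=x_1$, and
\[
 dX^1_t=b_1(X^2_t)\,dt+\sigma_1(X^2_t)\,dW^1_t,\qquad dX^2_t=b_2(X^2_t)\,dt+\sigma_{21}\,dW^1_t+\sigma_{22}\,dW^2_t.
\]
Here $b_1,b_2,\sigma_1$ are bounded and $C^1$ with bounded derivatives, $\inf\sigma_1>0$, and $\sigma_{21}$, $\sigma_{22}\ne0$ are constants. The securities are a bond, the claim to the aggregate endowment, and a contract paying either the expected growth rate $b_1(X^2_T)$ or the variance $\sigma_1(X_T^2)^2$. Theorem~\ref{thm:main} applies when the payoff function of this contract has nonzero derivative almost everywhere.
\end{exa}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We write $k$ for the bounded process $k(y)$.

(i) For $t<T$, the quantity $x^*:=\log c^\ell-u^\ell$ is the minimizer in \eqref{eq:H}. Hence
\begin{equation}\label{eq:foc}
 \delta\varphi_\alpha(x^*)+H(y)=e^{x^*+y}=k=\delta e^{\alpha x^*}.
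\end{equation}
We have $du^\ell=[H(y)-k+\frac{a\beta}2|z|^2]dt-az\,dW$. Since $a\beta=-(1-\gamma)a^2$, this is \eqref{eq:u} with $\zeta=-az$. Moreover $Dc^\ell=kw$ on $[0,T)$, $D_Tc^\ell_T=w_T$, and $dw=w(-k\,dt+\beta z\,dW)$. As $L$ is bounded, $\sup|u^\ell|$ and $\sup|\log w|$ have all exponential moments. This proves (i).

It also shows that $\overline Z:=we^{\int_0^\cdot k}/w_0$ is the density process of a measure $\overline\prob\sim\prob$, under which $\overline W:=W-\int\beta z'dt$ is a Brownian motion. For bounded $j$,
\begin{equation}\label{eq:cost}
 \pair D{jc^\ell}=w_0\,\overline\expec\Big[\int_0^Tj_tk_te^{-\int_0^tk}dt+j_Te^{-\int_0^Tk}\Big].
\end{equation}

(ii) Since $(c^\ell,u^\ell)=(e^\ell c^0,u^0+\ell)$, we may fix $\ell$ so that $w_0=1$, both here and in (iii). Let $(c,u)$ be a plan with $\pair Dc<\infty$. Put $\chi:=c/c^\ell$, $v:=u-u^\ell$ and $\eta:=\zeta+az$. By \eqref{eq:foc} and the identity $\varphi_\alpha(x)-\varphi_\alpha(x^*)=e^{\alpha x^*}\varphi_\alpha(x-x^*)$, equation \eqref{eq:u} is equivalent to
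\begin{equation}\label{eq:v}
 dv=-\Big[k\varphi_\alpha(\log\chi-v)+\tfrac{1-\gamma}2|\eta|^2\Big]dt+\eta\,d\overline W,\qquad v_T=\log\chi_T.
\end{equation}
The process $A_t:=\expec_t[\int_{[t,T]}Dc\,d\kappa]/w_t$ has $\overline\prob$-drift $-k(\chi-A)$, and $A_T=\chi_T$. We claim that $e^v\le A$. At time $0$ this is the required inequality.

We use a perturbation by the optimal plan, as in \cite{HHJ}. Let $h(s):=\varphi_{1-\gamma}(\log s)$, which is increasing and concave. For $\epsilon>0$ set
\[
 Y:=h(e^v),\qquad\hat Y:=h(A+\epsilon),\qquad\Psi(s):=s^{-\gamma}(\chi-s).
\]
Since $\varphi_\alpha\le\varphi_1$, the $\overline\prob$-drift of $Y$ is at least $-k\Psi(e^v)$. By concavity, that of $\hat Y$ is at most $-k\Psi(A+\epsilon)$. For $s>s'$ we have $\Psi(s)-\Psi(s')\le(\gamma-1)(h(s)-h(s'))$. By Tanaka's formula, $e^{Ct}\overline Z(Y-\hat Y)^+$ is therefore a local $\prob$-submartingale for large $C$. It vanishes at $T$ and is dominated by a multiple of $\overline Z(1+Y^+)$.

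This last process is of class (D). For $\gamma>1$, $Y^+$ is bounded. For $\gamma=1$, $\overline Z=1$ and $Y=u-u^\ell$. For $\gamma<1$, we have $\overline Ze^{(1-\gamma)v}=e^{(1-\gamma)u}e^{\gamma L+\int k}$, and the last factor is bounded. Hence $Y\le\hat Y$, and $\epsilon\downarrow0$ proves the claim.

Now $e^{-\int k}(A-e^v)$ is nonnegative, and by \eqref{eq:v} its $\overline\prob$-drift is
\[
 -e^{v-\int k}\Big[k(\varphi_1-\varphi_\alpha)(\log\chi-v)+\tfrac\gamma2|\eta|^2\Big]\le0 .
\]
If it starts at $0$, it vanishes identically. Then $\eta=0$ and $\log\chi=v$, so $v$ is constant and $(c,u)=(c^{\ell+v},u^{\ell+v})$. The converse follows from (i).

(iii) Suppose that $\tilde D$ is not a multiple of $D$. Then there is a process $j$ with $|j|\le1$ and $\pair D{jc^\ell}>0>\pair{\tilde D}{jc^\ell}$. Take $\chi=1+\epsilon j$ with $\epsilon$ small. In terms of $Y=h(e^v)$, equation \eqref{eq:v} is a backward equation with terminal value $h(\chi_T)$ and generator $k\Theta(\epsilon j,Y)$. Here $\Theta$ is smooth near the origin and $\Theta(s,Y)=s-Y+O(s^2+Y^2)$. The generator is nonnegative at $Y=h(1-\epsilon)$ and nonpositive at $Y=h(1+\epsilon)$. Truncation and the comparison theorem for Lipschitz generators give a solution between these two constants. Then $(\chi c^\ell,u^\ell+v)$ is a plan that costs less than $c^\ell$ at prices $\tilde D$. By \eqref{eq:cost}, $Y_0=\epsilon\pair D{jc^\ell}+O(\epsilon^2)$. So $v_0>0$ for small $\epsilon$, a contradiction.
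\end{proof}

We next prepare the proof of Theorem~\ref{thm:PDE}. Assumption~\ref{ass:coeff} is in force from now on. The scheme, a local solution continued by an a priori Lipschitz bound, is that of \cite{Del}. We use the maximum norm on $\mathbb C^N$ and put $\cS_r:=\{\ell\in\mathbb C^N:|\im\ell|<r\}$. In Lemmas~\ref{lem:bound}--\ref{lem:local}, constants $C$ depend only on the \emph{data}, that is, on $T,N,b,\sigma,g,G$ and the preference parameters. If $X$ starts from $x$ at time $t$, then $\sup_s|X_s-x|$ has all exponential moments, bounded uniformly in $(t,x)$.

\begin{lem}\label{lem:Lambda}
The function $\Lambda_m(z)-\max_iz_i/m_i$ is bounded. Moreover $\Lambda_m$ extends holomorphically, with bounded gradient, to some strip $\cS_r$. In particular, all its derivatives of positive order are bounded on $\Real^N$.
\end{lem}

\begin{proof}
The numbers $s_i:=\exp(z_i-m_i\Lambda_m(z))$ sum to one. The largest lies in $[1/N,1]$, which gives the first claim. The increment $\lambda=\Lambda_m(z+h)-\Lambda_m(z)$ solves $\sum_is_ie^{h_i-m_i\lambda}=1$. At $(h,\lambda)=0$, the $\lambda$-derivative of the left side is at most $-\min_im_i$. The holomorphic implicit function theorem applies uniformly over the compact simplex of vectors $s$. It gives a uniformly bounded solution on a complex ball whose radius does not depend on $z$. These local extensions agree on overlaps, and Cauchy's estimates complete the proof.
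\end{proof}

Define
\[
 \rho(x,\ell):=\Lambda_a(\ell-g(x)).
\]
This function is Lipschitz, and $\Lambda_\psi(\ell-g-a\rho)=0$. Since $\Lambda_\psi(z+s\psi)=\Lambda_\psi(z)+s$, we obtain
\begin{equation}\label{eq:Xi-rho}
 |\Xi(x,\ell,q)-\rho(x,\ell)|\le C\big(1+|q-\rho(x,\ell)|\big).
\end{equation}
Also, \eqref{eq:Xi} can be rewritten as $\Xi=\Lambda_a(\psi\log\delta+(a-\psi)y+\ell-g)$. Hence $y$ is bounded if and only if $q-\rho$ is.

\begin{defn}\label{def:field}
A function $q:[t_0,T]\times\Real^d\times\Real^N\to\Real^N$ with the terminal value in \eqref{eq:PDE} is a \emph{regular field} on $[t_0,T]$ if the following hold.
\begin{enumerate}
\item[(a)] $q-\rho$ is bounded. For some $r>0$, $q$ extends continuously to $\ell\in\cS_r$, and the extension is holomorphic in $\ell$ with $\nabla_\ell q$ bounded.
\item[(b)] When $X$ and the solution $L$ of \eqref{eq:L} start from any real $(x,\ell)$ at any time $t\ge t_0$, each process $\varphi_{\beta_i}\big(q^i(\cdot,X,L)+\int_t^\cdot H_i(y^i(s,X_s,L_s))\,ds\big)$ is a martingale.
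\end{enumerate}
\end{defn}

Given a regular field and a starting point $(t,x,\ell)$, define $D$ by \eqref{eq:D} and put $\xi:=\log D$. By (b) and martingale representation, $q^i$ is a regular dual process for $D$ on $[t,T]$. So \eqref{eq:demand} defines plans $(c^i,u^i)$ and wealth processes $w^i$. By \eqref{eq:Xi} and Lemma~\ref{lem:dual}(i),
\begin{equation}\label{eq:clear}
 \sum_ic^i=I,\qquad w_s:=\sum_iw^i_s=\expec_s\Big[\int_{[s,T]}DI\,d\kappa\Big].
\end{equation}

\begin{lem}\label{lem:comp}
Let $dV=-[h+\frac\lambda2|Z|^2]ds+Z\,dW$ on $[t,T]$, and let $\Gamma$ be an It\^o process whose drift and volatility are bounded by $K$. Assume that $\sup|V|$ and $\sup|\Gamma|$ have all exponential moments. There is a constant $C'$, depending only on $K,\lambda,T$, such that:
\begin{enumerate}
\item[(i)] if $V_T\le\Gamma_T$ and $h\le K$ on $\{V>\Gamma\}$, then $V\le\Gamma+C'$;
\item[(ii)] if $V_T\ge\Gamma_T$ and $h\ge-K$ on $\{V<\Gamma\}$, then $V\ge\Gamma-C'$.
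\end{enumerate}
\end{lem}

\begin{proof}
Write $d\Gamma=\mu\,ds+\nu\,dW$. Put $K':=2K+|\lambda|K^2$ and $U_s:=V_s-\Gamma_s-K'(T-s)$. Then
\[
 dU=\Big[K'-h-\mu-\tfrac\lambda2|\nu|^2\Big]ds-\tfrac\lambda2|Z-\nu|^2ds+(Z-\nu)(dW-\lambda\nu'ds).
\]
In case (i) the bracket is nonnegative on $\{U>0\}$. So $\varphi_\lambda(U)^+$ is a local submartingale under the measure with bounded Girsanov kernel $\lambda\nu$. Its supremum is integrable and it vanishes at $T$. Hence $U\le0$. For (ii), apply (i) to $(-V,-\Gamma,-\lambda)$.
\end{proof}

\begin{lem}\label{lem:bound}
There is $K_0$, depending only on the data, such that every regular field satisfies $|q-\rho|\le K_0$ for real $\ell$.
\end{lem}

\begin{proof}
Fix a starting point $(t,x,\ell)$. Write $g$ for the process $g(X)$, whose drift $\mu$ and volatility $\nu$ are bounded. Let $K:=\sup|G-g|$.

\smallskip
\noindent\emph{Step 1: $u^i\le g+C$.} Since $c^i\le I$, the term $\delta_i\varphi_{\alpha_i}(\log c^i-u^i)$ in \eqref{eq:u} is negative on $\{u^i>g\}$. Apply Lemma~\ref{lem:comp}(i) with $\Gamma=g+K$.

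\smallskip
\noindent\emph{Step 2: $q^i\le\bar q+C$, where $\bar q:=\log w-g$.} For a constant $K'\ge0$, let $U_s:=\exp(q^i_s+g_s-K-K'(T-s))$. By \eqref{eq:q}, the drift of $U$ is
\[
 U\Big[K'+\mu+\tfrac{a_i}2|z^i|^2+z^i\nu'+\tfrac12|\nu|^2-H_i(y^i)\Big].
\]
Since $a_i>0$, we can choose $K'$, depending only on the data, so that this is at least $-UH_i(y^i)$. Moreover $UH_i(y^i)\le Ue^{y^i}\le DI$, and $U_T\le D_TI_T$. So $U+\int_t^\cdot DI\,ds$ is a submartingale, and $U\le w$ by \eqref{eq:clear}.

\smallskip
\noindent\emph{Step 3: the state price.} Let $M^i:=\gamma_i(L^i-g)=q^i+\gamma_i(u^i-g)$ and $M:=\max_iM^i$. Then $|M-\rho(X,L)|\le C$ by Lemma~\ref{lem:Lambda}. Steps 1 and 2 give $M^i\le q^i+C$ and $M\le\bar q+C$.

At each time and state, some agent $j$ has $w^j\ge w/N$, that is, $(q^j-\bar q)+(u^j-g)\ge-\log N$. Both terms are bounded above, so both are bounded. Thus $M^j\ge\bar q-C$, and $|M-\bar q|\le C$. Before $T$ we have
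\[
 \log(c^i/I)=\psi_i\log\delta_i+\psi_i(q^i-\xi)+(u^i-g).
\]
For $i=j$, the inequality $c^j\le I$ yields $\xi\ge\bar q-C$. For an agent with $c^i\ge I/N$, the same identity yields $\xi\le q^i+C$, hence $\xi\le\bar q+C$. At $T$, $|\xi_T-M_T|\le C$ by \eqref{eq:D}. Altogether,
\begin{equation}\label{eq:step3}
 |\xi-M|\le C,\qquad M^i-C\le q^i\le M+C\quad\text{for all }i.
\end{equation}

\smallskip
\noindent\emph{Step 4: the lower bound for all agents.} By \eqref{eq:step3}, $|y^i|\le C$ on $\{M^i=M\}$. On this set the drift of $M^i$ is therefore bounded by a constant depending only on the data. Let $i(s)$ be the least index with $M^{i}_s=M_s$, and define
\[
 \Gamma:=M_t+\sum_i\int_t^\cdot1_{\{i(s)=i\}}\,dM^i_s .
\]
The drift and volatility of $\Gamma$ are bounded by $C$. Tanaka's formula, applied successively to $M^1\vee M^2$, $(M^1\vee M^2)\vee M^3$ and so on, shows that $M-\Gamma$ is nondecreasing. Hence $\xi\ge\Gamma-C$ on $[t,T]$. With this constant, $q^i_T=\xi_T\ge\Gamma_T-C$. On $\{q^i<\Gamma-C\}$ we have $y^i>0$, so $H_i(y^i)\ge H_i(0)$. Lemma~\ref{lem:comp}(ii) bounds $q^i_t-\Gamma_t=q^i_t-M_t$ from below. Together with \eqref{eq:step3}, this proves the claim at $(t,x,\ell)$.
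\end{proof}

The next proof is a monotonicity argument in the spirit of \cite{PW}. It uses a different measure for each agent.

\begin{lem}\label{lem:lip}
There is $K_1$, depending only on the data, such that every regular field satisfies $|\nabla_\ell q|\le K_1$ for real $\ell$.
\end{lem}

\begin{proof}
Fix a starting point $(t,x,\ell)$ and $v\in\Real^N$ with $|v|\le1$. A dot denotes the derivative with respect to $\ell$ in the direction $v$. By Definition~\ref{def:field}(a), the processes $\dot L,\dot q,\dot\xi$ exist and are bounded, uniformly in $\ell$. Put $k^i:=k_i(y^i)$ and
\[
 J^i:=\int_t^\cdot k^i(\dot\xi-\dot q^i)\,ds,\qquad\Pi^i:=\dot q^i+J^i .
\]
Let $\overline\prob_i$ be the measure $\overline\prob$ of agent $i$ from the proof of Lemma~\ref{lem:dual}. Its density process is a constant multiple of $\exp(\beta_i[q^i+\int_t^\cdot H_i(y^i)ds])$. Differentiating the martingale in Definition~\ref{def:field}(b), by dominated convergence, shows that $\Pi^i$ is a $\overline\prob_i$-martingale. By \eqref{eq:kB}, $\dot L^i=v_i+(\psi_i-a_i)J^i$. Hence \eqref{eq:demand} gives
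\begin{equation}\label{eq:slutsky}
 \dot c^i/c^i=v_i+(\psi_i-a_i)\Pi^i-\psi_i\dot\xi .
\end{equation}
This also holds at $T$, where $\dot q^i_T=\dot\xi_T$.

Define measures on $[t,T]\times\Omega$ by $d\mu_i:=Dc^i\,d\kappa\,d\prob$ and $\mu:=\sum_i\mu_i$. Their masses are $w^i_t$ and $w_t$. The process $\hat J:=e^{-\int_t^\cdot k^i}J^i$ satisfies
\[
 \hat J_t=0,\qquad d\hat J=k^ie^{-\int_t^\cdot k^i}(\dot\xi-\Pi^i)\,ds,\qquad\hat J_T=-e^{-\int_t^Tk^i}(\dot\xi_T-\Pi^i_T).
\]
So \eqref{eq:cost} shows that, for every bounded $\overline\prob_i$-martingale $Y$,
\[
 \int Y(\dot\xi-\Pi^i)\,d\mu_i=w^i_t\,\overline\expec_i\Big[\int_t^TY\,d\hat J-Y_T\hat J_T\Big]=0 .
\]
In other words, $\Pi^i$ is the orthogonal projection of $\dot\xi$ in $L^2(\mu_i)$ onto these martingales. Taking $Y=1$ and $Y=\Pi^i$, we obtain
\begin{equation}\label{eq:proj}
 \int\dot\xi\,d\mu_i=w^i_t\,\dot q^i_t,\qquad0\le\int\dot\xi\,\Pi^i\,d\mu_i=\int(\Pi^i)^2d\mu_i\le\int\dot\xi^2\,d\mu_i .
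\end{equation}

Market clearing gives $\sum_i\dot c^i=0$. Multiply this by $D\dot\xi$, integrate, and use \eqref{eq:slutsky} and \eqref{eq:proj}:
\[
 \min_i(\psi_i\wedge a_i)\int\dot\xi^2d\mu\le\sum_i\int\big[\psi_i\dot\xi^2-(\psi_i-a_i)\dot\xi\,\Pi^i\big]d\mu_i=\sum_iv_i\int\dot\xi\,d\mu_i\le\int|\dot\xi|\,d\mu .
\]
By the Cauchy--Schwarz inequality, $\int\dot\xi^2d\mu\le Cw_t$. Since $d\mu_i=(c^i/I)\,d\mu$, the first identity in \eqref{eq:proj} then yields
\[
 |\dot q^i_t|^2\le\frac{Cw_t}{(w^i_t)^2}\int\Big(\frac{c^i}I\Big)^2d\mu=C\,\expec\Big[\int_{[t,T]}\Big(\frac{Dc^i}{w^i_t}\Big)^2\frac{w_t}{DI}\,d\kappa\Big].
\]
By Lemma~\ref{lem:bound} and \eqref{eq:Xi-rho}, $\log k^i$ and the drift of $L$ are bounded by $C$. Since $w^i=e^{L^i+\beta_iq^i}$ and $\rho$ is Lipschitz, it follows that
\[
 |\log(D_sc^i_s/w^i_t)|\le C(1+|X_s-x|).
\]
The ratio $D_sI_s/w_t$ is a weighted average of the ratios $D_sc^i_s/w^i_t$, so it satisfies the same bound. The last expectation is therefore at most $C$.
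\end{proof}

For $\lambda\neq0$ let $\cE_\lambda[\eta]:=\lambda^{-1}\log\expec[e^{\lambda\eta}]$, and let $\cE_0:=\expec$. We apply this functional to complex random variables with all exponential moments and $|\lambda\im\eta|\le\pi/4$, using the principal logarithm. On this convex set, $|\expec e^{\lambda\eta}|\ge\expec|e^{\lambda\eta}|/\sqrt2$. Differentiation along segments gives
\begin{equation}\label{eq:entropic}
 |\cE_\lambda[\eta]-\cE_\lambda[\tilde\eta]|\le2\|\eta-\tilde\eta\|_\infty .
\end{equation}
The same holds for conditional expectations.

\begin{lem}\label{lem:local}
There is a regular field on $[0,T]$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:Lambda}, the terminal value is a regular field on $\{T\}$. It therefore suffices to extend a regular field from $[t_1,T]$ to $[(t_1-\epsilon)^+,T]$, with $\epsilon>0$ depending only on the data.

We choose constants $R_0,R_1$ depending only on the data, then $\epsilon$ small in terms of these, and finally a small $r>0$, which may depend on the field. By Lemma~\ref{lem:lip} and Cauchy's estimate for $\nabla_\ell^2q$, we have $|\nabla_\ell q(t_1,\cdot)|\le K_1+1$ on $\Real^d\times\cS_r$ when $r$ is small. Let $R_2:=R_1\max_i\sup_{|y|\le R_0}|B_i'(y)|$, the supremum being over complex $y$. Consider the continuous $\mathbb C^N$-valued functions $y(t,x,\ell)$ on the set
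\[
 (t_1-\epsilon)^+\le t\le t_1,\qquad x\in\Real^d,\qquad|\im\ell|<re^{-R_2(t_1-t)},
\]
that are holomorphic in $\ell$, real for real $\ell$, and satisfy $|y|\le R_0$ and $|\nabla_\ell y|\le R_1$. They form a complete metric space under the supremum norm.

For such a function $y$, solve \eqref{eq:L} from $(t,x,\ell)$. Since $|\im B(y(s,x,\ell))|\le R_2|\im\ell|$, the solution stays in the domain up to $t_1$. It is holomorphic in $\ell$, with $|\nabla_\ell L|\le e^{R_2\epsilon}\le2$. Set
\[
 \eta^i:=q^i(t_1,X_{t_1},L_{t_1})+\int_t^{t_1}H_i\big(y^i(s,X_s,L_s)\big)ds,\qquad\hat q^i:=\cE_{\beta_i}[\eta^i],\qquad\hat y:=\Xi(x,\ell,\hat q)-\hat q.
\]
For small $\epsilon$ we have $|\nabla_\ell\eta^i|\le2K_1+3$, hence $|\im\eta^i|\le(2K_1+3)r$. For small $r$, the functions $\hat q$ and $\hat y$ are thus well defined, holomorphic in $\ell$ and real for real $\ell$. They are continuous, by continuous dependence of $(X,L)$ on the starting point and uniform integrability.

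By \eqref{eq:entropic} and Lemma~\ref{lem:Lambda}, $|\nabla_\ell\hat y|\le C(1+K_1)$. We take this bound as $R_1$. For real $\ell$ and small $\epsilon$, Lemma~\ref{lem:bound} gives
\[
 |\eta^i-\rho(x,\ell)|\le K_0+1+C|X_{t_1}-x|,
\]
so $|\hat q-\rho|\le K_0+C$. By \eqref{eq:Xi-rho}, $|\hat y|\le C(1+K_0)$ on the whole domain once $rR_1\le1$. We take this bound as $R_0$. Thus $y\mapsto\hat y$ maps the space into itself.

For two inputs $y$ and $\tilde y$, Gronwall's lemma gives $|L-\tilde L|\le C\epsilon\|y-\tilde y\|_\infty$. A bound of the same form follows for $\eta$, then for $\hat q$ by \eqref{eq:entropic}, and then for $\hat y$. None of these constants depends on $r$. So the map is a contraction for some $\epsilon$ depending only on the data. At its fixed point, $\hat q$ extends $q$ and satisfies Definition~\ref{def:field}(a). Property (b) follows from the definition of $\hat q$ and the Markov property of $(X,L)$.
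\end{proof}

From now on $q$ is this regular field, and constants may depend on it.

\begin{lem}\label{lem:unique}
Let $(\tilde L,\tilde q)$ be continuous real processes on $[t,t_1]$, with $\tilde L_t$ deterministic, such that $\tilde y:=\Xi(X,\tilde L,\tilde q)-\tilde q$ is bounded and $d\tilde L=B(\tilde y)\,ds$. Suppose that each $\varphi_{\beta_i}(\tilde q^i+\int_t^\cdot H_i(\tilde y^i)ds)$ is a martingale and that $\tilde q_{t_1}=q(t_1,X_{t_1},\tilde L_{t_1})$. Then $\tilde q=q(\cdot,X,\tilde L)$ on $[t,t_1]$.
\end{lem}

\begin{proof}
Let $e(s)$ be the essential supremum of $|\tilde q-q(\cdot,X,\tilde L)|$ over $[s,t_1]\times\Omega$. It is finite, because both terms are within bounded distance of $\rho(X,\tilde L)$. Fix $s$, and let $L$ solve \eqref{eq:L} from $L_s=\tilde L_s$. At later times, $|\tilde y-y(\cdot,X,L)|\le C(e+|\tilde L-L|)$. Gronwall's lemma gives $|\tilde L-L|\le C\int_s^{t_1}e$. The two martingale properties and \eqref{eq:entropic} then give $|\tilde q_s-q(s,X_s,\tilde L_s)|\le C\int_s^{t_1}e$. Thus $e(s)\le C\int_s^{t_1}e$, and $e=0$.
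\end{proof}

For the processes started from $(t,x,\ell)$, define the deflated prices
\[
 \pi^j(t,x,\ell):=\expec\Big[\int_t^TD_sf^j(X_s)\,ds+D_TF^j(X_T)\Big],\qquad j=0,\dots,n.
\]
As in the proof of Lemma~\ref{lem:local}, a solution of \eqref{eq:L} that starts in a sufficiently thin strip stays in a strip where $y$ is bounded and holomorphic. On such a thin strip, $\pi^j$ is continuous, holomorphic in $\ell$, and bounded by $Ce^{C(|x|+|\ell|)}$.

We need the following facts from \citet[Section 3.1.2]{Lun}. Let $\cA$ be the generator of a uniformly elliptic diffusion with bounded Lipschitz coefficients. Its realization in $C_b(\Real^d)$, with domain
\[
 \mathrm{dom}\,\cA=\Big\{v\in\bigcap_{m<\infty}W^{2,m}_{\rm loc}:\ v,\cA v\in C_b\Big\},
\]
is sectorial, and $\mathrm{dom}\,\cA$ embeds continuously in $C^1_b$. The semigroup $P_\tau$ is holomorphic and bounded on a set $\{0<|\tau|<2,\ |\arg\tau|<\vartheta_0\}$. For $0<\tau\le1$ it satisfies $\|\nabla P_\tau v\|_\infty\le C\tau^{-1/2}\|v\|_\infty$. For real $\tau$, $P_\tau$ is the transition semigroup of the diffusion, as one sees by applying the It\^o--Krylov formula to the resolvent.

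\begin{lem}\label{lem:analytic}
The field $q$ is a classical solution of \eqref{eq:PDE}, and $\pi$ has the same differentiability. The functions $q,\nabla_xq,\pi,\nabla_x\pi$ are analytic in $(t,\ell)$. Moreover $\nabla_x\pi(t,x,\ell)\to\nabla_x\pi(T,x,\ell_0)$ as $(t,\ell)\to(T,\ell_0)$, for all $x$ and $\ell_0$.
\end{lem}

\begin{proof}
We construct a local analytic solution backward from an arbitrary time $t_1\in(0,T]$, and then identify it with $(q,\pi)$. The iteration is that of the abstract Cauchy--Kovalevskaya theorem, cf.\ \cite{Nis} and \cite{Asa}. See \cite{SC} for its use with a heat semigroup.

\smallskip
\noindent\emph{Step 1: a system for bounded functions.} Fix $\ell_0\in\Real^N$. Put $\rho_0:=\rho(\cdot,\ell_0)$ and $\varpi(x):=K\sqrt{1+|x|^2}$. Both functions have bounded derivatives of orders one to three. Take $K$ so large that $\pi$, $\nabla_x\pi(T,\cdot)$ and $e^{\rho_0}f^j$ are $O(e^{\varpi(x)-|x|})$, uniformly for complex $\ell$ near $\ell_0$. Consider the vector $v=(v^i,\bar v^j)$ with components
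\[
 v^i:=\varphi_{\beta_i}(q^i-\rho_0),\qquad\bar v^j:=e^{-\varpi}\pi^j .
\]
In these variables, with $\tau=t_1-t$, system \eqref{eq:PDE} and the pricing equations $\fD\pi^j+\cL\pi^j+e^\Xi f^j=0$ take the form
\begin{equation}\label{eq:CK}
 \partial_\tau v=\cA v+\mathcal N(v),\qquad\mathcal N(v):=\sum_{m=1}^NB_m(y^m)\,\partial_{\ell_m}v+\mathcal G .
\end{equation}
Here $\cA$ is diagonal, with entries $\cL+\beta_i(\sigma\sigma'\nabla\rho_0)\cdot\nabla$ and $\cL+(\sigma\sigma'\nabla\varpi)\cdot\nabla$. The components of $\mathcal G$ are
\[
 (1+\beta_iv^i)\Big(\cL\rho_0+\tfrac{\beta_i}2|\sigma'\nabla\rho_0|^2+H_i(y^i)\Big),\qquad
 \Big(\cL\varpi+\tfrac12|\sigma'\nabla\varpi|^2\Big)\bar v^j+e^{\Xi-\varpi}f^j .
\]
In these formulas, $\Xi$ and $y$ are functions of $(x,\ell,v)$ through $q^i=\rho_0+\varphi_{\beta_i}^{-1}(v^i)$.

By Lemma~\ref{lem:bound}, all values $v(t,x,\ell_0)$ lie in a compact box $\cK$ whose first $N$ sides are $\varphi_{\beta_i}([-K_0,K_0])$. By Lemma~\ref{lem:Lambda} and \eqref{eq:Xi-rho}, there is $r_1>0$ with the following property. For $x\in\Real^d$ and complex $(\ell,v)$ with $|\ell-\ell_0|<r_1$ and $\mathrm{dist}(v,\cK)<r_1$, the functions $B(y)$ and $\mathcal G$ are bounded, holomorphic in $(\ell,v)$ and locally Lipschitz in $x$.

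\smallskip
\noindent\emph{Step 2: a holomorphic solution.} Let $P_\tau$ be the semigroup of $\cA$, and put $V(\tau,\ell):=P_\tau v(t_1,\cdot,\ell)$. Near $\ell_0$, the map $\ell\mapsto v(t_1,\cdot,\ell)$ is bounded and holomorphic into $C_b$. For real $\tau$, $V(\tau,\ell_0)$ takes values in $\cK$, because each component of $P_\tau$ is a transition operator. Cauchy's estimate gives $\|P_\tau-P_{|\tau|}\|\le C|\arg\tau|$ for $|\tau|<1$ and $|\arg\tau|<\vartheta_0/2$. We can therefore choose $\vartheta,r\in(0,1)$, with $r<r_1/2$ and independent of $t_1$, such that for $0<|\tau|<1$, $|\arg\tau|<\vartheta$ and $|\ell-\ell_0|<r$, the values of $V$ lie within $r_1/4$ of $\cK$ and $\nabla_\ell V$ is bounded.

For $\epsilon\in(0,1)$ let
\[
 \varrho(\tau,\ell):=r-|\ell-\ell_0|-|\tau|/\epsilon,\qquad\cO:=\{(\tau,\ell):\tau\ne0,\ |\arg\tau|<\vartheta,\ \varrho>0\}.
\]
Consider the Banach space of holomorphic maps $\Phi:\cO\to C_b$ with $\|\Phi\|_*:=\sup_\cO\varrho^{1/2}\|\Phi\|_\infty<\infty$. For such $\Phi$, the map
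\[
 \cJ\Phi(\tau,\ell):=\tau\int_0^1P_{(1-s)\tau}\Phi(s\tau,\ell)\,ds
\]
is holomorphic on $\cO$. Cauchy's estimate gives $\|\nabla_\ell\Phi\|_\infty\le C\varrho^{-3/2}\|\Phi\|_*$. Since $\varrho(s\tau,\ell)=\varrho(\tau,\ell)+(1-s)|\tau|/\epsilon$, integration in $s$ yields
\[
 \|\cJ\Phi\|_\infty+\varrho^{1/2}\|\nabla_\ell\cJ\Phi\|_\infty\le C\epsilon\|\Phi\|_* .
\]
We have $\|\mathcal N(V)\|_*\le C_0$, with $C_0$ independent of $\epsilon$ and $t_1$. If $\|\Phi\|_*\le2C_0$ and $\epsilon$ is small, then $V+\cJ\Phi$ takes values within $r_1/2$ of $\cK$, and $\varrho^{1/2}\|\nabla_\ell(V+\cJ\Phi)\|_\infty\le C$. On this ball, the map $\Phi\mapsto\mathcal N(V+\cJ\Phi)$ is therefore Lipschitz with constant $C\epsilon$. For small $\epsilon$, independent of $t_1$, it is a contraction of the ball into itself. Let $\Phi$ be its fixed point and put $\tilde v:=V+\cJ\Phi$. The iteration shows that $\tilde v$ is real for real $(\tau,\ell)$.

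\smallskip
\noindent\emph{Step 3: regularity.} For real $\tau$, $\tilde v$ is a mild solution of $\partial_\tau\tilde v=\cA\tilde v+\Phi$. Hence
\[
 \tilde v(\tau')-\tilde v(\tau)=\cA\int_\tau^{\tau'}\tilde v+\int_\tau^{\tau'}\Phi,
\]
cf.\ \citet[Section 4.1]{Lun}. Since $\tilde v$ is differentiable in $\tau>0$ and $\cA$ is closed, we get $\tilde v\in\mathrm{dom}\,\cA$ and $\cA\tilde v=\partial_\tau\tilde v-\Phi$. For $\lambda$ in the resolvent set of $\cA$, this reads $\tilde v=(\lambda-\cA)^{-1}(\lambda\tilde v-\partial_\tau\tilde v+\Phi)$, and the identity extends to $\cO$. So $\tilde v$ is holomorphic with values in $\mathrm{dom}\,\cA\subset C^1_b$.

In particular, $\partial_\tau\tilde v-\mathcal N(\tilde v)$ is locally Lipschitz in $x$, locally uniformly in $(\tau,\ell)$. Interior Schauder estimates show that $\nabla_x^2\tilde v$ exists and is jointly continuous. Thus $\tilde v$ solves \eqref{eq:CK} classically. As $\tau\downarrow0$, it tends to $v(t_1,\cdot)$ locally uniformly.

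\smallskip
\noindent\emph{Step 4: identification.} Transform $\tilde v$ back to functions $(\tilde q,\tilde\pi)$ of $(t,x,\ell)$. Solve \eqref{eq:L} with $\tilde q$ in place of $q$, starting at time $t$ from a real $\ell$ with $|\ell-\ell_0|<r/4$. The drift is bounded. So there is $\epsilon'\in(0,\epsilon r/4)$, independent of $t_1$, such that for $t_1-t<\epsilon'$ the solution $\tilde L$ stays within $r/2$ of $\ell_0$ up to $t_1$. It thus remains in the region $\varrho>r/4$, where $\nabla_\ell\tilde v$ is bounded.

By It\^o's formula and the boundedness of $\tilde q-\rho_0$, the pair $(\tilde L,\tilde q(\cdot,X,\tilde L))$ satisfies the assumptions of Lemma~\ref{lem:unique}. Hence $\tilde q(t,x,\ell)=q(t,x,\ell)$ and $\tilde L=L$. It\^o's formula for $\tilde\pi$, which has exponential growth, then gives $\tilde\pi(t,x,\ell)=\pi(t,x,\ell)$. Since $\ell_0$ and $t_1$ are arbitrary and $\epsilon'$ does not depend on $t_1$, the first two sentences of the lemma follow.

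\smallskip
\noindent\emph{Step 5: the horizon.} Take $t_1=T$. Since $\Phi$ is bounded on $\{\varrho>r/4\}$, we have $\|\nabla_x\cJ\Phi\|_\infty\le C\sqrt\tau$ there for real $\tau$. It remains to treat $P_\tau\bar v^j(T,\cdot,\ell)$. Let $C_0^1$ be the closure of $C_c^\infty$ in $C^1_b$. By the choice of $K$, the map $\ell\mapsto\bar v^j(T,\cdot,\ell)$ is continuous into $C^1_0$. The operators $P_\tau$, $0<\tau\le1$, are uniformly bounded on $C^1_b$, because the underlying diffusions have Lipschitz coefficients. For $h\in C^\infty_c$, the gradient of $P_\tau h-h=\int_0^\tau P_s\cA h\,ds$ is $O(\sqrt\tau)$. By density, $\nabla P_\tau h\to\nabla h$ uniformly for every $h\in C_0^1$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PDE}]
Existence and the stated properties follow from Lemmas~\ref{lem:local} and~\ref{lem:analytic}. Let $\tilde q$ be another classical solution with $\tilde y$ bounded. Equation \eqref{eq:L} for $\tilde q$, started at a time $t>0$, has a solution on $[t,T)$ that extends continuously to $T$. Since $\tilde q-\rho$ is bounded, It\^o's formula shows that Lemma~\ref{lem:unique} applies with $t_1=T$. Hence $\tilde q=q$.
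\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:AD}]
We use the method of \cite{Neg}. For $\lambda$ in the open unit simplex, consider the candidate with $\ell_i=\log\lambda_i+g(x_0)$. Then $\rho(x_0,\ell)=0$. By Lemma~\ref{lem:bound} and \eqref{eq:Xi-rho}, we have $|q_0|\le K_0$ and $|\log D_t|\le C(1+|X_t-x_0|)$, uniformly in $\lambda$. Therefore
\[
 w^i_0/\lambda_i,\qquad e^{u^i_0}/\lambda_i,\qquad\pair D{I^i}
\]
are continuous functions of $\lambda$, bounded above and away from zero.

If $h_1,\dots,h_N$ are any functions with these properties, there is a $\lambda$ for which $\lambda_ih_i(\lambda)$ does not depend on $i$. Indeed, the map $\lambda\mapsto(h_i^{-1}/\sum_jh_j^{-1})_i$ takes values in a compact convex subset of the open simplex, and Brouwer's theorem gives a fixed point.

First take $h_i=w^i_0/(\lambda_i\pair D{I^i})$. Then $w^i_0/\pair D{I^i}$ does not depend on $i$, and by \eqref{eq:clear} it equals one. So $c^i$ is affordable. By Lemma~\ref{lem:dual}(ii), every affordable plan of agent $i$ satisfies $e^{u_0+q^i_0}\le w^i_0=e^{u^i_0+q^i_0}$. This candidate is an Arrow--Debreu equilibrium.

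Now let $(\tilde D,(\tilde c^i,\tilde u^i)_i)$ be any Arrow--Debreu equilibrium. Taking $h_i=e^{u^i_0-\tilde u^i_0}/\lambda_i$, we find a candidate for which $m:=u^i_0-\tilde u^i_0$ does not depend on $i$. Since $\sum_ic^i=I$, some agent $i$ can afford $c^i$ at prices $\tilde D$, so $m\le0$. On the other hand, Lemma~\ref{lem:dual}(ii) gives
\[
 e^{-m}w^i_0\le\pair D{\tilde c^i},\qquad i=1,\dots,N,
\]
and the right sides sum to $w_0$. Hence $m=0$ and all these inequalities are equalities. The equality case of Lemma~\ref{lem:dual}(ii) gives $(\tilde c^i,\tilde u^i)=(c^i,u^i)$. Part (iii) of that lemma shows that $\tilde D$ is a multiple of $D$.

Finally, the consumption-wealth ratios are $k_i(y^i)$, and $y$ is a bounded function that does not depend on the individual endowments.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
Let $E$ be the set of $(t,\omega)$ at which $\Phi(t,X_t,L_t)=0$ and $\fD\Phi(t,X_t,L_t)\ne0$. Define
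\[
 \Theta(s,x,\ell):=s-\frac{\Phi(s,x,\ell)}{\fD\Phi(s,x,\ell)},
\]
with $\Theta:=\infty$ when the denominator vanishes. For $h>0$ and $t\ge2h$, let $s=s_h(t):=(\lfloor t/h\rfloor-1)h$. Then $h\le t-s<2h$.

Fix $(t,\omega)\in E$. The path of $L$ is $C^1$ and satisfies \eqref{eq:L}. Hence, as $h\downarrow0$,
\[
 0=\Phi(t,X_t,L_t)=\Phi(s,X_t,L_s)+(t-s)\,\fD\Phi(t,X_t,L_t)+o(h).
\]
Also $\fD\Phi(s,X_t,L_s)\to\fD\Phi(t,X_t,L_t)\ne0$. It follows that $t-\Theta(s,X_t,L_s)=o(h)$. Thus, for every $\epsilon>0$, each point of $E$ belongs, for all small $h$, to
\[
 E_h:=\big\{(t,\omega):\ 2h\le t<T,\ |t-\Theta(s_h(t),X_t,L_{s_h(t)})|\le\epsilon h\big\}.
\]

Under Assumption~\ref{ass:coeff}(i), the transition density of $X$ over a time $\tau\le T$ is at most $C\tau^{-d/2}e^{-|x-x'|^2/(C\tau)}$; see \citet[Chapter 6, Sections 4 and 5]{Fri}. Fix a grid point $s$. For all $t\in[s+h,s+2h)$, the density of $X_t$ given $\mathcal F_s$ is bounded by the same function
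\[
 \bar p(x):=Ch^{-d/2}e^{-|x-X_s|^2/(2Ch)},
\]
whose integral does not depend on $h$. Since $L_s$ is $\mathcal F_s$-measurable, the part of $E_h$ with $s_h(t)=s$ has measure at most
\[
 \expec\int_{\Real^d}\bar p(x)\int_\Real1_{\{|t-\Theta(s,x,L_s)|\le\epsilon h\}}\,dt\,dx\le C\epsilon h .
\]
There are at most $T/h$ grid points, so $(dt\otimes\prob)(E_h)\le CT\epsilon$. By Fatou's lemma along a sequence $h\downarrow0$, the same bound holds for $E$. Now let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A constant factor in $D$ does not affect $\qprob$, $p$ or $S$. By Proposition~\ref{prop:AD}, we may therefore assume that the equilibrium is a candidate. Then $D$ and the dividends grow at most exponentially in $X$, so all expectations are finite. By the Markov property and Bayes' rule, $Z_t=\pi^0(t,X_t,L_t)>0$ and
\[
 S^j_t=\int_0^tp_sf^j(X_s)\,ds+R^j(t,X_t,L_t),\qquad R^j:=\pi^j/\pi^0,\quad j=1,\dots,n.
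\]
By Lemma~\ref{lem:analytic} and It\^o's formula, the volatility matrix of $S$ is $\Sigma_t=\nabla_xR(t,X_t,L_t)\,\sigma(X_t)$.

\smallskip
\noindent\emph{Step 1: $\Sigma$ has rank $d$.} Let $\Delta:=\det\big((\nabla_xR)'\nabla_xR\big)$. By Lemma~\ref{lem:analytic}, $\Delta$ and the coefficients of $\fD$ are analytic in $(t,\ell)$. So is $\fD^m\Delta$ for every $m$. Apply Lemma~\ref{lem:zero} to each of these functions. Almost everywhere on $\{\Delta(t,X_t,L_t)=0\}$, the point $(t,x,\ell)=(t,X_t,L_t)$ then satisfies
\begin{equation}\label{eq:flat}
 \fD^m\Delta(t,x,\ell)=0\qquad\text{for all }m\ge0.
\end{equation}

Consider any point with $0<t<T$ that satisfies \eqref{eq:flat}. Keep $x$ fixed and solve the ordinary differential equation
\[
 \lambda'(s)=B\big(y(s,x,\lambda(s))\big),\qquad\lambda(t)=\ell .
\]
The right side is bounded and Lipschitz in $\lambda$, and it is analytic in $(s,\lambda)$ for $0<s<T$. So $\lambda$ exists on $[0,T]$ and is analytic on $(0,T)$. The function $s\mapsto\Delta(s,x,\lambda(s))$ is analytic on $(0,T)$, and by \eqref{eq:flat} all its derivatives vanish at $t$. It is therefore identically zero. Letting $s\uparrow T$ and using the last claim of Lemma~\ref{lem:analytic}, we get $\Delta(T,x,\lambda(T))=0$.

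Now $R^j(T,x,\ell)=F^j(x)/F^0(x)$ for every $\ell$. Hence $x$ lies in the Lebesgue null set on which the rank condition of Assumption~\ref{ass:rank} fails. Since $X_t$ has a density for $t>0$, we conclude that $\Delta(t,X_t,L_t)\ne0$, $dt\otimes\prob$-a.e. So $\Sigma$ has rank $d$.

\smallskip
\noindent\emph{Step 2: implementation.} Let $W^\qprob$ be the $\qprob$-Brownian motion given by Girsanov's theorem. Then $dS=\Sigma\,dW^\qprob$. Every $\qprob$-local martingale null at zero has the form $\int\zeta\,dW^\qprob$, and this equals $\int\theta\,dS$ for $\theta:=\zeta(\Sigma'\Sigma)^{-1}\Sigma'$. So the market is complete.

For every nonnegative stream $c$ we have $\expec^\qprob[\int pc\,d\kappa]=\pair Dc/Z_0$. Hence every plan that agent $i$ can finance satisfies $\pair Dc\le\pair D{I^i}$, and is no better than $(c^i,u^i)$. The budget constraints of the $c^i$ bind, because $\sum_ic^i=I$. So the martingale $\expec^\qprob_t[\int_{[0,T]}p(c^i-I^i)\,d\kappa]$ is null at zero. Let $\theta^i$ represent it by the formula above. Then $\theta^i$ finances $c^i$. These martingales sum to zero and the formula is linear, so $\sum_i\theta^i=0$. This gives a complete Radner equilibrium. Its existence follows from Proposition~\ref{prop:AD}.
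\end{proof}

\end{document}
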